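# Community Detection in Dense Gaussian Graphical Models with Fewer Samples than Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian graphical model on $p$ nodes is observed $n=o(p)$ times. Its covariance matrix has bounded condition number, and no sparsity is assumed. A typical edge of a dense graph is then undetectable. We show that the graph as a whole can still be estimated in spectral norm, in polynomial time. If the nonzero entries of the concentration matrix are at least of order $p^{-1/2}$, the adjacency matrix is estimable with error $o(p)$ from $p/(\log p)^{o(1)}$ samples, but not from $p/(C\log p)$ samples. All labels of a dense stochastic block model can therefore be recovered from $o(p)$ samples, even with adversarial edge weights. The network of squared concentration entries is consistently estimable if and only if $n=p^{1-o(1)}$. For this network we find the sharp exponent of the minimax risk and show that the same exponent governs community recovery.

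**Keywords:** community detection; graphical model; minimax rate; polynomial approximation; spectral clustering

## 1. Introduction

Community detection starts from an observed network. In graphical modeling the network has to be inferred from measurements at the nodes. A common practice is to estimate the graph and then cluster it as though it had been observed.

Pircalabelu and Claeskens (2020) object that this practice lacks a theoretical basis, and propose a joint estimator of the graph and its communities. They argue that communities should be defined through the concentration matrix rather than the covariance matrix, and they aim at $p>n$. Their simulated graphs are dense. However, the error bound they state vanishes only if $n\gg(p+s)\log p$, where $s$ is the number of edges. For a dense graph this means $n\gg p^2\log p$. This leaves the underlying question open: when $p\gg n$, can any estimated network stand in for the true one?

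We answer it positively, without sparsity and without a generative model for the graph or its weights. The main results are as follows.

| Target and spectral error | Sufficient | Insufficient |
|---|---|---|
| Adjacency matrix, error $o(p)$ | $n=p/(\log p)^{o(1)}$ | $n\le p/(C\log p)$ |
| Squared concentration entries, error $o(1)$ | $n=p^{1-o(1)}$ | $n\le p^{1-\delta}$, any $\delta>0$ |

Section 2 introduces the model and Section 3 relates it to earlier work. Section 4 gives the estimators, and Section 5 states the risk bounds. Section 6 treats community labels, and Section 7 lists what remains open. The proofs are in two appendices.

## 2. Model and Estimation Method

Let $Y_1,\dots,Y_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, with $n\le p$. Put $\Theta=\Sigma^{-1}$ and $\gamma=p/n$. The targets are the matrices $A$ and $W$ with zero diagonal and
$$A_{ab}=1\{\Theta_{ab}\ne0\},\qquad W_{ab}=\Theta_{ab}^2\qquad(a\ne b).$$
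The first is the adjacency matrix of the conditional independence graph. The second underlies the group penalty of Pircalabelu and Claeskens (2020), which charges a community $\mathcal C$ in proportion to $(1_{\mathcal C}^\top W1_{\mathcal C})^{1/2}$.

Errors are measured in the spectral norm $\|\cdot\|$. This norm controls spectral clustering. It also controls all cuts at once, including cuts chosen from the data, because $|1_{\mathcal C}^\top(\hat A-A)1_{\mathcal D}|\le p\|\hat A-A\|$.

Suppose that, after rescaling, the eigenvalues of $\Sigma$ lie in a known interval $[1,\kappa]$. Let $T_j$ be the Chebyshev polynomials and set
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell(x)=\frac{\kappa+1-2x}{\kappa-1}.$$
On $[1,\kappa]$ we have the classical expansion
$$\frac1x=\sum_{j\ge0}f_j(x),\qquad f_0=\kappa^{-1/2},\qquad f_j(x)=2\kappa^{-1/2}\rho^jT_j(\ell(x))\quad(j\ge1).\tag{1}$$
Hence $\Theta=\sum_jf_j(\Sigma)$ and $\|f_j(\Sigma)\|\le2\rho^j$.

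Each $f_j(\Sigma)$ has a nearly unbiased estimator, which is far from its target in spectral norm when $n\ll p$. The method multiplies independent copies of such estimators *entrywise*. In these products the noise largely cancels across entries, while the nonnegative entries of $A$ and $W$ add up.

## 3. A Note on Connections to Existing Literature

Guarantees for clustering variables usually tie the distribution to the labels through a specific model. Bunea et al. (2020) assume a block covariance, and Berthet et al. (2019) assume block-constant Ising couplings. Brownlees et al. (2022) take $\Theta$ to be a prescribed function of a graph Laplacian. Chevallier and Ost (2024) study interacting binary chains on a random graph. Ambroise et al. (2009) combine latent communities with sparsity. Here $\Theta$ is arbitrary, subject to bounds on its eigenvalues and, for $A$, on its weakest edge.

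The closest results concern a scalar, the residual variance of a dense regression. Verzelen and Gassiat (2018) show that it cannot be estimated consistently when the design covariance is unknown and $p$ is polynomially larger than $n$. Kong and Valiant (2018) estimate it to accuracy $\varepsilon$ from $p^{1-c/\log(1/\varepsilon)}$ samples and prove a lower bound of the same form. We take from them the idea of approximating $\Sigma^{-1}$ by polynomials and estimating these without bias. The new points are spectral control of the entire network, estimation of its support, and a lower bound that hides the community labels with a sharp exponent. Lin et al. (2026) treat a single partial correlation in dense models under additional structural conditions.

Covariance and concentration have very different costs. If $S_1,S_2$ are independent sample covariance matrices, Theorem 1.1 of Chen et al. (2012), applied with masks $S_2$ and $\Sigma$, shows that the entrywise product $S_1\circ S_2$ is consistent for $\Sigma\circ\Sigma$ once $n\gg\sqrt p\log p$. For $W$ the threshold is $p^{1-o(1)}$.

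Several other ingredients are borrowed. The polynomials in Step 1 below are free Appell polynomials (Anshelevich, 2004). Fourier methods for the proportion of nonzero means are due to Jin (2008) and Cai and Jin (2010). Lower bounds by moment matching follow Lepski et al. (1999). The recursion in Lemma B.2 is a finite form of free subordination (Biane, 1998).

## 4. Computational Aspects

All steps take polynomial time.

**Step 1: Polynomials of $\Sigma$.** Take two disjoint batches of $m$ observations, written as $m\times p$ matrices $Y^\circ$ and $Y$. Let $\nu^\circ$ be the empirical eigenvalue distribution of $Y^\circ Y^{\circ\top}/m$. For a measure $\nu$ and a polynomial $h$, define
$$D_\nu h(x)=\int\frac{h(x)-h(y)}{x-y}\,d\nu(y).$$
Starting from $h_0=1$, solve the triangular systems
$$D_{\nu^\circ}h_j=h_{j-1},\qquad\int h_j\,d\nu^\circ=0\qquad(j\ge1).\tag{2}$$
Set $\hat F[1]=I$ and $\hat F[x^{j+1}]=m^{-1}Y^\top h_j(YY^\top/m)Y$. Extend $\hat F[f]$ linearly to all polynomials $f$.

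**Step 2: The weighted network.** Form two independent copies $\hat F,\hat F'$ with $m=\lfloor n/4\rfloor$. Let $\hat W_k$ be the off-diagonal part of
$$\sum_{i+j\le k}\hat F[f_i]\circ\hat F'[f_j].$$
Replace $\hat W_k$ by zero if its spectral norm exceeds 2.

**Step 3: The graph.** Put $f=f_0+\dots+f_k$, $t=\rho^{-k/2}$, $L=\lceil\sqrt{\log p}\rceil$ and $R=(\log p)^{k+3}$. Form independent copies $x^{(0)},\dots,x^{(L)}$ of $\sqrt p\,\hat F[f]$, using $m=\lfloor n/4\rfloor$ for the first and $m=\lfloor n/(4L)\rfloor$ for the others. Define
$$\phi(x)=1-\frac{\sin tx}{tx}=\sum_j\alpha_jx^j,\qquad\chi(x)=\min\{1,(2-|x|/\sqrt L)_+\}.$$
With $[\cdot]_R$ denoting truncation to $[-R,R]$, let $\hat A_k$ have zero diagonal and entries
$$(\hat A_k)_{ab}=\chi(x^{(0)}_{ab})\sum_{j<L}\alpha_j\prod_{i=1}^j[x^{(i)}_{ab}]_R.$$

**Step 4: The labels.** Compute an estimate $\hat A$ from half of the sample. Given $\lambda>0$, let $\hat K$ count its eigenvalues of modulus above $\lambda p/2$. Apply 2-approximate $\hat K$-means to the rows of the corresponding eigenvector matrix. Compute $\hat A'$ from the other half, and move each node to the estimated community over which its row of $\hat A'$ has the largest average.

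## 5. Theoretical Properties

We use the following notation.

- $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences.
- $\|M\|_u=\max(\|M\|,\|Mu\|_\infty)$, for a fixed vector $u\in[0,1]^p$.
- All statements are for sufficiently large $p$.

The regularity conditions are:

**(A)** $1\le\mathrm{eig}_{\min}(\Sigma)\le\mathrm{eig}_{\max}(\Sigma)\le\kappa$, for a fixed $\kappa>1$.

**(B)** $|\Theta_{ab}|\ge\beta/\sqrt p$ on every edge, for a fixed $\beta>0$.

Under (A), $\sum_b\Theta_{ab}^2\le1$. So $\|W\|\le1$, and most edges of a dense graph have strength $O(p^{-1/2})$. Deleting such an edge changes the law of the sample by $O(n/p)$ in Kullback–Leibler divergence. When $n=o(p)$, the edge is undetectable even if all other entries of $\Theta$ are known.

Proposition 1 shows that the graph is nevertheless estimable.

**Proposition 1** *Fix $k\ge1$ and let $\gamma\le(\log p)^{1/(4k+8)}$. Uniformly over $u$ and over $\Sigma$ satisfying (A) and (B),*
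$$E\Big(p^{-1}\|\hat A_k-A\|_u-C(1+\beta^{-1})\rho^{k/2}\Big)_+\to0.$$
*In particular, if $\gamma=(\log p)^{o(1)}$ and $k\to\infty$ slowly enough, then $\sup_\Sigma E\|\hat A_k-A\|=o(p)$.*

Proposition 2 shows that the saving over $n=p$ can be at most logarithmic, even for block models. We write $\pi_w$ and $\pi_b$ for the edge probabilities within and between communities.

**Proposition 2** *There are constants $0<\pi_b<\pi_w<1$ and $C'$, depending on $\kappa$ and $\beta$, with the following property. For every labeling of the nodes there is a random $\Theta$ satisfying (A) and (B) whose graph equals, with probability tending to one, a stochastic block model graph with these labels and probabilities. If $\gamma\ge C'\log p$, the laws of the sample under any two labelings are at total variation distance $O(1/p)$.*

Thus one community cannot be told from two equal ones. Their edge densities differ by a constant, so the minimax risk for $A$ is of order $p$.

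The weighted network requires fewer samples and does not need (B).

**Proposition 3** *Under (A), for $1\le k\le\log p$ and $n\ge8\sqrt p$,*
$$E\big(\|\hat W_k-W\|_u-Ck\rho^k\big)_+\le(C\gamma)^{k/2+2}\sqrt{\frac{\log p}{p}}.$$

Let $\mathcal R=\inf_{\hat W}\sup_\Sigma E\|\hat W-W\|$ be the minimax risk under (A). For a sufficiently large constant $C_0=C_0(\kappa)$, put
$$k_-=\frac{\log p}{\log(C_0\gamma)},\qquad k_+=\frac{\log p}{\log(\gamma/C_0)}.$$

**Proposition 4** *We have $\mathcal R\le C(1+k_-)\rho^{k_-}$. If $\gamma\ge C_0^2$, then $\mathcal R\ge c\rho^{k_+}$. Consequently, $\mathcal R\to0$ if and only if $\log n/\log p\to1$. If this holds and $p/n\to\infty$, then*
$$\log\frac1{\mathcal R}\sim\frac{\log p}{\log(p/n)}\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

For any fixed ratio $p/n$, however large, the risk therefore decays polynomially in $p$.

## 6. On the Recovery of the Community Labeling

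Let $Z$ be the $p\times K$ membership matrix. Let $\bar A$ have entries $\pi_w$ within communities and $\pi_b$ between them.

**(C)** $K$ and $\pi_w>\pi_b$ are fixed, and each community has at least $c_0p$ nodes for a fixed $c_0>0$. Both $\|A-\bar A\|$ and the largest absolute entry of $(A-\bar A)Z$ are $o(p)$.

A dense stochastic block model graph with such communities satisfies (C) with probability tending to one. Proposition 5 is uniform over the weights, so these may be chosen after seeing the graph and the labels.

**Proposition 5** *Assume (A)–(C) and fix $0<\lambda\le c_0(\pi_w-\pi_b)$. There are $k$ and $\delta>0$ such that, if $n\ge p/(\log p)^\delta$, Step 4 with $\hat A_k$ recovers $K$ and the entire partition with probability tending to one. If all edges have magnitude $\beta/\sqrt p$, with arbitrary signs, the same holds for $n\ge p^{1-\delta}$ with $p\hat W_k/\beta^2$ in place of $\hat A_k$.*

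Estimating labels might be easier than estimating $W$. Proposition 6 shows that it has the same exponent. Let $p$ be a multiple of 4, and call $z\in\{\pm1\}^p$ balanced if $1^\top z=0$. Put
$$\bar W(z,v,\varepsilon)=(v\,11^\top+\varepsilon\,zz^\top)/p.$$
Let $\mathcal P(\varepsilon)$ consist of the pairs $(\Sigma,z)$ such that (A) holds, $z$ is balanced, and $\|W-\bar W(z,v,\varepsilon')\|\le\varepsilon/100$ for some $v\ge\varepsilon'\ge\varepsilon$. Let $\alpha(\varepsilon)$ be the infimum of the $\alpha$ for which $\lceil p^\alpha\rceil$ samples suffice to recover 99% of $z$, up to sign, with probability tending to one uniformly over $\mathcal P(\varepsilon)$.

**Proposition 6** *(i) Let $\gamma\ge C_0^2$. There are $v\ge\varepsilon'\ge c\rho^{k_+}$ and priors $\Pi_z$ on matrices satisfying (A) such that, with $\Pi_z$-probability at least $1-1/p$,*
$$\|W-\bar W(z,v,\varepsilon')\|\le C\sqrt{\log p/p}.\tag{3}$$
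*If $z$ is uniform among balanced vectors and $\Sigma\sim\Pi_z$, every estimator $\hat z\in\{\pm1\}^p$ satisfies*
$$E(\hat z^\top z/p)^2\le C\gamma^{-1/2},\tag{4}$$
*with $C$ independent of $C_0$.*

*(ii) As $\varepsilon\to0$,*
$$\frac1{1-\alpha(\varepsilon)}=\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O\big(\log\log(1/\varepsilon)\big).$$

## 7. Discussion

A suitably estimated network can replace the true one in spectral and cut-based analyses, at sample sizes where its typical edges cannot be tested.

Two gaps remain. For a small fixed error in $A/p$, the sample complexity is $p/(\log p)^{\Theta(1)}$, but we have not determined the power of the logarithm. For $W$, the bounds agree in the exponent but not up to constants. The results also require Gaussian data and known eigenvalue bounds. They are asymptotic, and we make no claim that Step 3 is competitive at moderate $p$.

## Appendix A. Upper Bounds

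Lipschitz constants refer to Frobenius norms. We use Gaussian concentration for Lipschitz functions and Kirszbraun's extension theorem.

**Lemma A.1** *Let $\sqrt p\le m\le p$, and write the two batches of Step 1 as $G\Sigma^{1/2}$ with $G$ standard Gaussian. Let $d\le\log p$, and let $f$ be $f_d$ or $f_0+\dots+f_d$. On an event of probability at least $1-4e^{-m}$, the same for all $f$, $\hat F[f]$ equals a symmetric matrix function $\tilde F[f]$ of $G$ that satisfies*
$$\|\tilde F[f]\|\le\tau_d,\qquad\mathrm{Lip}(\tilde F[f])\le\tau_d/\sqrt p,\qquad\|E\tilde F[f]-f(\Sigma)\|\le\tau_d/p,$$
*where $\tau_d=(Cp/m)^{d/2+1}$.*

**Proof** The absolute coefficients of $f$ sum to at most $C^{d+1}$, so it suffices to treat $x^d$ with $d\ge1$. Step 1 commutes with translation of the spectra. We may therefore replace $YY^\top/m$ by
$$N=(YY^\top-\mathrm{tr}(\Sigma)I)/m,$$
and likewise define $N^\circ$. Let $\nu,\nu^\circ$ be their eigenvalue distributions. Put $s(\zeta)=\int(\zeta-y)^{-1}d\nu(y)$, and define $s_\circ$ from $\nu^\circ$.

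Let $r=C\sqrt{p/m}$ and call a batch good if $\|N\|\le r/3$. Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^m$ shows that this has probability at least $1-2e^{-m}$. For good batches, $|\zeta s_\circ(\zeta)-1|\le1/2$ on $|\zeta|\ge r$. On $|\zeta|=r$,
$$\|Y\|\le C\sqrt p,\qquad\|(\zeta-N)^{-1}\|\le2/r,\qquad|s_\circ|^{-1}\le2r,\qquad|s_\circ'|\le4/r^2.$$
For $|x|<r$ we have
$$h_j(x)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{a_j(\zeta)}{\zeta-x}\,d\zeta,\qquad a_j=-\frac{s_\circ'}{s_\circ^{\,j+2}}.\tag{5}$$
Indeed, the integral is the polynomial part of $a_j$ at infinity, which is monic of degree $j$. It satisfies (2), since $D_{\nu^\circ}$ multiplies $(\zeta-x)^{-1}$ by $s_\circ(\zeta)$ and $\oint s_\circ's_\circ^{-j-1}d\zeta=0$ for $j\ge1$.

*Size and smoothness.* Inserting (5) gives $\|\hat F[x^d]\|\le C^dr^{d+1}$ for good batches. Between two good values of $G$ at distance $\delta$, the matrix $N$ changes by at most $Cr\delta/\sqrt m$ in Frobenius norm. Its resolvent changes by at most $C\delta/(r\sqrt m)$. The scalars $s,s_\circ$ change by at most $C\delta/(rm)$, and $s_\circ'$ by at most $C\delta/(r^2m)$.

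The matrix integrand has rank at most $m$. Changing one factor at a time therefore gives the Lipschitz bound $C^dr^{d+1}/\sqrt m\le\tau_d/\sqrt p$. Extend this function from the good set, and project onto the symmetric matrices of norm at most $\tau_d$. This defines $\tilde F$.

*Bias.* Gaussian integration by parts, applied to each monomial of $h$, gives
$$E\frac{Y^\top h(N)Y}m=\Sigma\,E\Big[\Big(\int h\,d\nu\Big)I+\frac{Y^\top(D_\nu h)(N)Y}m+\frac{Y^\top h'(N)Y}{m^2}\Big].$$
Conditionally on a good $Y^\circ$, it follows from (2) that
$$E\hat F[x^{j+1}]=\Sigma\,(E\hat F[x^j]+E\mathcal E_j)\qquad(j\ge1),$$
where $\mathcal E_j$ is a polynomial in $Y$ that, for good $Y$, equals
$$\frac1{2\pi\mathrm i}\oint a_j\Big[(s-s_\circ)\Big(I+\frac{Y^\top(\zeta-N)^{-1}Y}m\Big)+\frac{Y^\top(\zeta-N)^{-2}Y}{m^2}\Big]d\zeta.$$
On the good event, $s$ and $s_\circ$ agree with independent copies of a function with Lipschitz constant $C/(rm)$. So this event contributes at most $C/(rm)$ to $E|s-s_\circ|$, and at most $C^jr^{j+1}/m$ to $E\|\mathcal E_j\|$.

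For good $Y^\circ$, the coefficients of $h_j$ are at most $(Cr)^j$ by (5). Thus $\hat F[x^d]$ and $\mathcal E_j$ have $L^2$ norms at most $p^{Cd}$, and bad batches contribute at most $p^{Cd}e^{-m/2}$, which is negligible. Iterating from $E\hat F[x]=\Sigma$ bounds the bias by $C^dr^d/m\le\tau_d/p$. ∎

**Lemma A.2** *Let $F$ be a Lipschitz $p\times p$ matrix function of a standard Gaussian vector $G$. Let $M$ be a fixed symmetric matrix whose rows have Euclidean norm at most $\mu$. Then*
$$E\|M\circ(F-EF)\|_u\le C\mu\,\mathrm{Lip}(F)\sqrt{\log p}.$$

**Proof** The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) bounds the left side by $(\pi/2)E\|M\circ DF(G)[G']\|_u$, where $G'$ is an independent copy of $G$. Given $G$, the matrix $DF(G)[G']$ is centered Gaussian with covariance at most $\mathrm{Lip}(F)^2$ times the identity. By adding an independent Gaussian matrix and using Jensen's inequality, we may replace it by $\mathrm{Lip}(F)G''$, where $G''$ has independent standard entries.

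Now $E\|M\circ G''\|\le\mu\sqrt{2\log(2p)}$ (Tropp, 2015, Theorem 4.1.1). The same bound holds for $E\|(M\circ G'')u\|_\infty$, a maximum of $p$ Gaussians of variance at most $\mu^2$. ∎

**Proof of Proposition 1** The entries of $\hat A=\hat A_k$ are bounded by $e^tR^L=p^{o(1)}$. We may therefore replace every $\hat F$ by $\tilde F$ at negligible cost.

Put $x_{ab}=\sqrt pf(\Sigma)_{ab}$. By Lemma A.1, each $x^{(i)}_{ab}$ has mean $x_{ab}+o(1)$ and is sub-Gaussian. Its scale is $\tau=O((\log p)^{1/8})=o(\sqrt L)$ for $i=0$, and $O((\log p)^{k/2+1})$ for $i\ge1$.

The matrix $\hat A$ is a $p^{o(1)}$-Lipschitz function of the underlying Gaussians. Lemma A.2 with $M=11^\top$ gives
$$E\|\hat A-E\hat A\|_u\le p^{1/2+o(1)}.$$

It remains to bound the bias. Let $P(x)=\sum_{j<L}\alpha_jx^j$. For a fixed pair $a\ne b$, put $\bar\chi=E\chi(x^{(0)}_{ab})$ and $\bar x=E[x^{(1)}_{ab}]_R$. Independence gives $E\hat A_{ab}=\bar\chi P(\bar x)$.

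If $|x_{ab}|\le R/2$, then $\bar x=x_{ab}+o(1)$. In all cases $|\bar x|\le2|x_{ab}|+1$. On the event $\chi(x^{(0)}_{ab})\ne0$ we have $|x_{ab}|\le2\sqrt L+|x^{(0)}_{ab}-x_{ab}|$. Since $|\phi^{(j)}|\le t^j$ on $\mathbb R$ for $j\ge1$, Taylor's theorem gives, uniformly in $a,b$,
$$\bar\chi\,|P(\bar x)-\phi(\bar x)|\le\frac{t^L}{L!}E\big(4\sqrt L+1+2|x^{(0)}_{ab}-x_{ab}|\big)^L\le\Big(\frac{Ct\tau}{\sqrt L}\Big)^L\to0.$$
Hence $|E\hat A_{ab}|\le2+o(1)$ always, and $E\hat A_{ab}=\phi(x_{ab})+o(1)$ when $|x_{ab}|\le\sqrt L/2$. Each row has only $O(p/L)$ other entries, since $\sum_bx_{ab}^2\le Cp$.

Finally, (1) and (B) give
$$\sum_b|\phi(x_{ab})-\phi(\sqrt p\,\Theta_{ab})|\le tp\|f(\Sigma)-\Theta\|\le Ct\rho^kp,\qquad|\phi(\sqrt p\,\Theta_{ab})-A_{ab}|\le\frac1{t\beta}.$$
So every row of the symmetric matrix $E\hat A-A$ has $\ell_1$ norm at most $\{C(1+\beta^{-1})\rho^{k/2}+o(1)\}p$. This bounds $\|E\hat A-A\|_u$. The last assertion follows by a diagonal argument. ∎

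**Proof of Proposition 3** Since $\|W\|_u\le1$, the replacement by zero in Step 2 never increases the error, and it bounds the error by $3\sqrt p$. We may again work with $\tilde F$. Removing the diagonal at most doubles $\|\cdot\|_u$.

Schur's inequality and Cauchy–Schwarz give $\|P\circ Q\|_u\le\|P\|\|Q\|$. The terms of $\Theta\circ\Theta$ with $i+j>k$ therefore contribute at most $4\sum_{d>k}(d+1)\rho^d\le Ck\rho^k$. The error in each remaining term is
$$(\tilde F[f_i]-f_i(\Sigma))\circ\tilde F'[f_j]+f_i(\Sigma)\circ(\tilde F'[f_j]-f_j(\Sigma)).$$
Apply Lemmas A.1 and A.2, conditioning on $\tilde F'$ in the first product. The expected norm is at most $C\tau_i\tau_j\sqrt{\log p/p}$. Summing over $i+j\le k$ gives the claim. ∎

**Proof of the upper bound in Proposition 4** If $k_-<6$, use $\hat W=0$. Otherwise take $k=\lfloor k_-\rfloor-5$, so that $(C_0\gamma)^{k+5}\le p$. For large $C_0$, the square of the right side in Proposition 3 is at most $\rho^{2k}\log p/(2^kC_0\gamma)$. The inequality of arithmetic and geometric means gives
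$$2^kC_0\gamma\ge c\exp\big(2\sqrt{\log2\,\log p}\big)\ge c\log p.$$
The risk is thus at most $Ck\rho^k$. ∎

**Proof of Proposition 5** Fix a small $\eta>0$. By Proposition 1, we can choose $k$ and $\delta$ so that each half-sample estimate has $\|\cdot\|_u$ error at most $\eta p$ with probability tending to one, uniformly in $u$. For equal magnitudes, $A=pW/\beta^2$, and Proposition 3 gives the same conclusion with $\delta=1/(k+5)$.

The matrix $\bar A$ has rank $K$ and nonzero eigenvalues at least $\lambda p$. Since $\|\hat A-\bar A\|\le2\eta p$, Weyl's inequality gives $\hat K=K$. Lemmas 5.1 and 5.3 of Lei and Rinaldo (2015) are deterministic. They bound the sum of the misclassified proportions of the communities by
$$\eta'=CK\|\hat A-\bar A\|^2/(\lambda p)^2,$$
provided that $\eta'<1$.

Condition on the first half, and let $u$ be the indicator of the estimate of a community $\mathcal C$. Uniformly in $a$,
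$$(\hat A'u)_a=(\bar A1_{\mathcal C})_a+O((\eta+\eta')p),\qquad1^\top u=\#\mathcal C+O(\eta'p).$$
For small $\eta$, each average in Step 4 is within $(\pi_w-\pi_b)/3$ of the appropriate value $\pi_w$ or $\pi_b$. Every node is then assigned correctly. ∎

## Appendix B. Lower Bounds

**Proof of Proposition 2** *Weight distributions.* Put $L=\lceil3\log_2p\rceil$. Fix a smooth even function $\psi$ on the circle, with mean one and support in $[2\pi/3,4\pi/3]$. Let $\psi_L$ be its Fourier sum of degree $L$, and define
$$\sum_{|j|\le3L}\sigma_je^{\mathrm ij\theta}=\psi_L(\theta)\,P\{\mathrm{Bin}(2L,\sin^2(\theta/2))>L\}.$$
This function has a zero of order greater than $2L$ at the origin. By smoothness and Hoeffding's inequality, it is uniformly within $O(L^{-4})$ of $\psi$. After division by $\sigma_0\to1$, we have a real symmetric sequence with
$$\sigma_0=1,\qquad\sum_jj^2|\sigma_j|\le C_1,\qquad\sum_j\sigma_jj^r=0\quad(0\le r\le2L).$$

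For a small constant $\eta$, give each $j\ne0$ mass $\eta(\sigma_j)_+$ under $\nu_b$ and mass $\eta(-\sigma_j)_+$ under $\nu_w$. Add the same symmetric mass at $\pm1$ to both, so that $\nu_b$ has mass $\pi_b=\eta C_1$ off zero. Put the remaining mass at zero. Then $\nu_b-\nu_w=\eta\sigma$, and $\nu_w$ has mass $\pi_w=\pi_b+\eta$ off zero. Both laws are symmetric, with variance at most $2\eta C_1$.

Let $\Xi$ be symmetric with zero diagonal and independent entries, drawn from $\nu_w$ within communities and from $\nu_b$ between them. Set
$$\Theta=\tfrac12(1+\kappa^{-1})I+\beta\,\Xi/\sqrt p,$$
and replace $\Theta$ by $I$ if (A) fails.

Corollary 3.12 of Bandeira and van Handel (2016) states that a symmetric matrix with independent symmetric entries, bounded by $M$ and of variance at most $\varsigma^2$, has norm above $3\varsigma\sqrt p+t$ with probability at most $pe^{-t^2/(CM^2)}$. For small $\eta$, it follows that
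$$\|\beta\,\Xi/\sqrt p\|\le(1-\kappa^{-1})/4\tag{6}$$
with probability at least $1-p^{-3}$. This holds for every assignment of $\nu_w$, $\nu_b$ or zero to the pairs.

*Changing one pair.* Change the law of one entry from $\nu_w$ to $\nu_b$. Condition on the other entries, assuming that (6) holds when this entry is zero. All its possible values then satisfy (A). The likelihood ratio of value $x$ against value zero is
$$\mathcal L_x=\prod_{s=1}^2\prod_{i=1}^n(1+x\lambda_s)^{1/2}e^{-x\lambda_sg_{si}^2/2},\qquad|\lambda_s|\le\beta\kappa/\sqrt p,$$
where the $g_{si}$ are independent standard Gaussians under value zero. This expression is analytic in $x$. For complex $|x|\le6L$,
$$E_0|\mathcal L_x|^2=\prod_{s=1}^2\Big(1+\frac{|x|^2\lambda_s^2}{1+2\lambda_s\mathrm{Re}\,x}\Big)^{n/2}\le e^{C\beta^2L^2/\gamma}.$$
By Cauchy's estimate, its $r$th Taylor coefficient has $L^2$ norm at most $(6L)^{-r}e^{C\beta^2L^2/\gamma}$. Therefore, when $\gamma\ge C'\log p$,
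$$E_0\Big|\sum_j\sigma_j\mathcal L_j\Big|\le Ce^{C\beta^2L^2/\gamma}\sum_{r>2L}2^{-r}\le Cp^{-3}.$$
At most $p^2$ such changes lead from any labeling to the model in which every pair uses $\nu_b$. ∎

### The priors for Proposition 6

Let $k=2d-1$ be the smallest odd integer with $k\ge k_+$. For large $C_0$ and $p$, we have $k\le\log p+2$ and $k\le4n$. Put $q=p/2$.

Each of the polynomials $T_d(\ell(x))-1$ and $T_d(\ell(x))+1$ has $d$ roots in $[1,\kappa]$, counted with multiplicity. Repeat each list $\lfloor p/(8d)\rfloor$ times and pad with ones, obtaining $q\times q$ diagonal matrices $\Lambda_1,\Lambda_2$. The polynomials differ only in their constant terms, so
$$\mathrm{tr}\,\Lambda_1^j=\mathrm{tr}\,\Lambda_2^j\qquad(j\le d-1).\tag{7}$$
Let $\theta_s=\mathrm{tr}(\Lambda_s^{-1})/q$. Taking logarithmic derivatives of the two polynomials at zero gives
$$\theta_1-\theta_2=\frac{d\lfloor p/(8d)\rfloor}{q}\cdot\frac{4}{\sqrt\kappa\,(\rho^{-d}-\rho^d)}\ge c\rho^d.$$

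Given a balanced $z$, split the nodes into two halves, each with $p/4$ nodes of either label. Let $\Pi_z$ be the law of
$$\Sigma=U\big(O_1\Lambda_1O_1^\top\oplus O_2\Lambda_2O_2^\top\big)U^\top.$$
Here $O_1,O_2$ act on the two halves, while $U=U_+\oplus U_-$ acts on the two communities. All four matrices are independent and Haar distributed on $SO(q)$.

The middle factor is invariant in law under sign changes of coordinates. So $\Pi_z$ is invariant under all orthogonal maps within the communities, and it does not depend on the split. The matrix $H=\Sigma-I$ is positive semidefinite, with rank at most $p/4$.

Theorem 5.17 of Meckes (2019) states that a real function $F$ of these four matrices satisfies
$$P(|F-EF|\ge t)\le2\exp\{-(q-2)t^2/(24\,\mathrm{Lip}(F)^2)\}.\tag{8}$$
Both $H$ and $\Theta$ are $C$-Lipschitz functions of them.

**Lemma B.1** *Bound (3) holds with $\varepsilon'=(\theta_1-\theta_2)^2/4$ and with $v\ge\varepsilon'$ equal to the variance of the eigenvalues of $\Theta$.*

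**Proof** Put $\bar\theta=(\theta_1+\theta_2)/2$. By symmetry and (8), $E\Theta_{aa}^2=\bar\theta^2+O(1/p)$. Hence $1^\top(EW)1=pv+O(1)$.

The sum $\sum_{a,b}z_az_b\Theta_{ab}^2$ does not depend on $U$. In $O_s\Lambda_s^{-1}O_s^\top$, all off-diagonal entries have the same second moment, which is $O(1/p)$. The diagonal entries have second moment $\theta_s^2+O(1/p)$. Thus
$$z^\top(EW)z=q(\theta_1^2+\theta_2^2)-p\bar\theta^2+O(1)=p\varepsilon'+O(1).$$
For $a\ne b$, $EW_{ab}$ depends only on $z_az_b$. It follows that $\|EW-\bar W(z,v,\varepsilon')\|=O(1/p)$.

Let $t=C\sqrt{\log p/p}$ and $W^t_{ab}=\min(W_{ab},t^2)$. The off-diagonal entries of $\Theta$ are centered, so (8) gives $P(W\ne W^t)\le p^{-2}$ and $\|EW-EW^t\|\le p^{-2}$. For a unit vector $x$, the form $x^\top W^tx$ is $2t$-Lipschitz in $\Theta$. Applying (8) on a $1/4$-net gives $\|W^t-EW^t\|\le Ct$ with probability at least $1-e^{-p}$. ∎

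Fix nodes $a,b$ with labels $+,-$, and let $J$ be the $p\times2$ matrix that selects their coordinates. For $e\in\{+,-\}$, let $P_e$ project onto community $e$. Let $\mathring P_e$ be the same projection with $a,b$ removed. For a word $w=(e_1,\dots,e_l)$, possibly empty, define
$$B_w=\mathring P_{e_1}H\cdots\mathring P_{e_l}HJ,\qquad M_w=J^\top HB_w,\qquad\Delta_w=M_w-\tfrac12\mathrm{tr}(M_w)I_2.$$
The next lemma says that short paths through the other nodes look alike from $a$ and from $b$.

**Lemma B.2** *If $l=|w|<k$, then $(E\|\Delta_w\|^2)^{1/2}\le C^{l+1}/\sqrt p$.*

**Proof** Let $\eta_+(w),\eta_-(w)$ be the means of the diagonal entries of $M_w$. Let $\mu_e(w)$ be the mean diagonal entry of $HP_{e_1}H\cdots P_{e_l}H$ at a node of label $e$. By (8), every entry of either product has standard deviation at most $C^{l+1}/\sqrt p$. Off-diagonal entries are centered, by sign invariance. It thus suffices to compare $\eta_+$ with $\eta_-$.

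Expand the full product according to the first factor $P_e-\mathring P_e$ that occurs. Taking expectations gives
$$\mu_e(w)=\eta_e(w)+\sum_{w=(w',e,w'')}\eta_e(w')\mu_e(w'')+O(C^{l+1}/p).\tag{9}$$
The same relation holds in each $q$-dimensional model $O_s(\Lambda_s-I)O_s^\top$, with any two oppositely labeled nodes in place of $a,b$. Denote its quantities by $\mu_e^s$ and $\eta^s$. Here $\eta^s$ does not depend on $e$, because the two nodes are exchangeable. Writing $\mu_e$ as an expected trace shows that $\mu_e=(\mu_e^1+\mu_e^2)/2$.

Both $\eta^s(w)$ and $\mu_e^s(w)$ are symmetric polynomials of degree $|w|+1$ in the eigenvalues. By (7), they do not depend on $s$ when $|w|\le d-2$. In each term of (9), $|w'|+|w''|\le2d-3$, so at least one factor does not depend on $s$.

Averaging over $s$ therefore shows that $\bar\eta=(\eta^1+\eta^2)/2$ also satisfies (9), with the same $\mu_e$. Subtract the two relations and use $|\mu_e(w'')|\le\kappa^{|w''|+1}$. Induction on $l$ gives $|\eta_e(w)-\bar\eta(w)|\le C^{l+1}/p$ for both signs. ∎

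**Lemma B.3** *Let $z'$ be $z$ with the labels of $a,b$ exchanged. The laws of the sample under $\Pi_z$ and $\Pi_{z'}$ are at total variation distance at most $C\gamma^{-1/2}$.*

**Proof** *Reduction to a rotation.* Let $Y$ be the $n\times p$ data matrix and $\Gamma_e=Y\mathring P_eY^\top$. By orthogonal invariance, $(YJ,\Gamma_+,\Gamma_-)$ is sufficient for the two laws. Put $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Under $\Pi_z$, the law of $(YJe^{t\Omega},\Gamma_+,\Gamma_-)$ moves from the first law to the second as $t$ runs from $0$ to $\pi/2$. We bound its derivative.

Condition on $H$ and write $Y=G+X$. Here $G$ is standard Gaussian, and $X$ is independent of $G$ with independent $N(0,H)$ rows. For a real $n\times2$ matrix $\xi$ and real symmetric $n\times n$ matrices $S_\pm$, put
$$\varphi=\exp\Big\{\mathrm i\,\mathrm{tr}(\xi^\top YJ)+\frac{\mathrm i}2\sum_e\mathrm{tr}(S_e\Gamma_e)\Big\},\qquad\langle F\rangle=E(F\varphi\mid H).$$
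Integration by parts gives
$$\langle G\rangle=\mathrm i\xi J^\top\langle1\rangle+\sum_e\mathrm iS_e\langle Y\rangle\mathring P_e,\qquad\langle X\rangle=\langle G\rangle H.$$
With $V_e=(I-\mathrm iS_e)^{-1}-I$, the first identity implies $\langle G\rangle\mathring P_e=V_e\langle X\rangle\mathring P_e$. Hence
$$\langle X\rangle=\mathrm i\xi J^\top H\langle1\rangle+\sum_eV_e\langle X\rangle\mathring P_eH.\tag{10}$$

The derivative of the conditional characteristic function at $t=0$ is $\mathrm i\,\mathrm{tr}(\xi^\top\langle Y\rangle J\Omega)$. The part due to $G$ vanishes, since $\mathrm{tr}(\xi^\top\xi\Omega)=0$. Iterate (10) $k$ times and write $V_w=V_{e_l}\cdots V_{e_1}$. The derivative becomes
$$-\langle1\rangle\sum_{|w|<k}\mathrm{tr}(\xi^\top V_w\xi M_w\Omega)+\mathrm i\sum_{|w|=k}\mathrm{tr}(\xi^\top V_w\langle X\rangle B_w\Omega).\tag{11}$$
Reversing $w$ transposes both $V_w$ and $M_w$. So $\sum_{|w|<k}\mathrm{tr}(M_w)V_w$ is symmetric, and we may replace $M_w$ by $\Delta_w$ in (11).

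*A score for the derivative.* Each space $\ker H\cap\mathrm{range}\,\mathring P_e$ contains $m=p/4-1$ orthonormal vectors. Their images under $Y$ are independent standard Gaussian vectors $g_{e,j}\in\mathbb R^n$. They are independent of $X$, of $GJ$ and of the remaining part of $G$. Each enters $\varphi$ only through the factor $\exp(\mathrm ig_{e,j}^\top S_eg_{e,j}/2)$.

Let $Q_\emptyset=I$. Otherwise let $Q_w$ be the average, over distinct $j_1,\dots,j_l\le m$, of
$$(g_{e_l,j_l}g_{e_l,j_l}^\top-I)\cdots(g_{e_1,j_1}g_{e_1,j_1}^\top-I).$$
Inside $\langle\cdot\rangle$, a factor $g_{e,j}g_{e,j}^\top-I$ integrates to $V_e$, so $Q_w$ integrates to $V_w$. Likewise, $G_0=GJ$ integrates to $\mathrm i\xi$, and $G_0^\top QG_0-\mathrm{tr}(Q)I_2$ integrates to $-\xi^\top Q\xi$. Thus (11) equals $\langle\Psi\rangle$, where
$$\Psi=\sum_{|w|<k}\mathrm{tr}\big\{(G_0^\top Q_wG_0-\mathrm{tr}(Q_w)I_2)\Delta_w\Omega\big\}+\sum_{|w|=k}\mathrm{tr}(G_0^\top Q_wXB_w\Omega).$$

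The variable $\Psi$ does not depend on $\xi$ or $S_\pm$. Replacing $\xi$ by $\xi e^{-t\Omega}$ gives the same representation of the derivative at every $t$. Average over $H$, integrate over $t$, and use uniqueness of Fourier transforms of finite signed measures. The total variation distance is then at most $(\pi/4)E|\Psi|$.

*The size of the score.* In $E\|Q_w\|_F^2$, two index tuples contribute only if they use the same Gaussian vectors, since all factors are centered. The entries of $gg^\top-I$ have the same covariances as those of an $n\times n$ GOE matrix $G_*$ with off-diagonal variance one. For a fixed first tuple, the contributions are therefore distinct terms of the Wick expansion of $E\,\mathrm{tr}\,G_*^{2l}$. All terms of that expansion are nonnegative. For $l\le k\le4n$, this gives
$$E\|Q_w\|_F^2\le\frac{E\,\mathrm{tr}\,G_*^{2l}}{m(m-1)\cdots(m-l+1)}\le n\Big(\frac{C(n+l)}p\Big)^l\le n(C/\gamma)^l.$$
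This bound holds conditionally on $H$.

Given $Q$, each entry of $G_0^\top QG_0-\mathrm{tr}(Q)I_2$ has second moment at most $2\|Q\|_F^2$. Given $Q_w$ and $H$, each term in the second sum of $\Psi$ has second moment at most $2\kappa^{2k+1}\|Q_w\|_F^2$. There are $2^l$ words of length $l$, so Lemma B.2 yields
$$E|\Psi|\le C\sqrt{\frac np}\sum_{l<k}(C/\gamma)^{l/2}+\sqrt n\,(C/\gamma)^{k/2}.$$
For large $C_0$ the sum is at most 2. Also $(C/\gamma)^k\le1/p$, because $k\ge k_+$. Both terms are therefore at most $C\gamma^{-1/2}$. ∎

**Proof of Proposition 6** (i) Lemma B.1 gives (3), and $\varepsilon'\ge c\rho^{2d}\ge c\rho^{k_+}$.

For (4), fix distinct nodes $a,a'$. Choose $b$ uniformly among the nodes with label $-z_a$, and exchange the labels of $a,b$ to obtain $z'$. Then $z'$ is also uniform. Moreover, $z'_az'_{a'}=-z_az_{a'}$ unless $b=a'$, which has probability at most $2/p$. Averaging the expectations under $z$ and $z'$, Lemma B.3 gives
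$$E(\hat z_a\hat z_{a'}z_az_{a'})\le C\gamma^{-1/2}+2/p.$$
Summing over $a,a'$ proves (4).

(ii) Take the smallest $k$ with $Ck\rho^k\le\varepsilon/200$, and let $\alpha=1-1/(k+5)$. By Proposition 3, $\|\hat W_k-W\|\le\varepsilon/100$ with probability tending to one. After centering its rows and columns, $\hat W_k$ is within $\varepsilon/50$ of $\varepsilon'zz^\top/p$. By the Davis–Kahan theorem (Yu et al., 2015), its leading unit eigenvector is within $2^{3/2}/50$ of $\pm z/\sqrt p$. Its signs are thus wrong on at most a fraction $8/2500$ of the nodes. Since $k=\log(1/\varepsilon)/\log(1/\rho)+O(\log\log(1/\varepsilon))$, this proves the upper bound.

Conversely, $n=\lceil p^\alpha\rceil$ with $\alpha<1$ gives $k_+\to1/(1-\alpha)$. If this limit is at most $\log(1/\varepsilon)/\log(1/\rho)-C$, then $\varepsilon'\ge\varepsilon$ in part (i). The prior lies in $\mathcal P(\varepsilon)$ with probability tending to one, and (4) rules out recovery. ∎

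**Proof of the lower bound in Proposition 4** By setting aside up to three isolated nodes and enlarging $C_0$, we may assume that 4 divides $p$. If $C_0\ge\rho^{-4}$, then $\varepsilon'\ge cp^{-1/4}$, so the right side of (3) is below $\varepsilon'/8$.

Suppose that some $\hat W$ has maximal risk at most $\varepsilon'/32$. Let $\hat z$ minimize $\|\hat W-\bar W(\hat z,v,\varepsilon')\|$. By Markov's inequality and (3), with probability at least $3/4-1/p$,
$$\sqrt{1-(\hat z^\top z/p)^2}=\|\hat z\hat z^\top-zz^\top\|/p\le1/2.$$
This contradicts (4) for large $C_0$. Hence $\mathcal R\ge\varepsilon'/32\ge c\rho^{k_+}$. The remaining assertions follow by comparing $k_-$ and $k_+$. ∎
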